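# Multi-fidelity Bayesian Optimization with Pre-trained Matérn Surrogates of Hidden Input-dependent Fidelity

Claude

*Autonomous unpublished manuscript*

## Abstract

The information sources in Multi-Fidelity Bayesian Optimization (MFBO) are often machine learning models, accurate where their training data are plentiful and unreliable elsewhere. Their errors are deterministic, and the user may have no training data, no error bars and no access to the ground truth. We show that, for one family of such sources, the predictions alone are enough. The objective is drawn from a Matérn Gaussian Process (GP) of known smoothness on the torus. Each of $J$ sources is a GP posterior mean with that smoothness and with fixed hyper-parameters that are correct up to constant factors. It is trained on a hidden, arbitrary, fixed design with Gaussian label noise. With $\mathcal L=\log(8J/\epsilon)$, our algorithm makes $(J\mathcal L)^{O(1)}$ noise-free queries to the sources. Its expected simple regret is at most $\epsilon$ plus $(J\mathcal L)^{O(1)}$ times that of the Bayes-optimal rule holding all the training data. The constants do not depend on the size or geometry of the training sets. With exact labels, the query count improves to $J\mathcal L^{O(1)}$ and the regret factor to $\mathcal L^{O(1)}$. We also determine the regret of the Bayes-optimal rule for every design, up to logarithmic factors.

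## 1 INTRODUCTION

Bayesian Optimization (BO) searches for the maximum of an expensive function using a probabilistic model of it. MFBO replaces some or all of the expensive evaluations by queries to cheaper approximations. Most analyses give each approximation a single fidelity over the whole domain.

Fan et al. [2024] pointed out that this is a poor description of learned approximations, which are good in data-rich regions and bad elsewhere. They asked how to optimize when fidelity depends on the input, is unknown, and has to be learned without querying the ground truth. Their analysis represents the error of a source by fresh, independent noise. The error of a trained model does not behave in this way. It is the same at every repetition of a query, and it is smooth in the regions where the model knows nothing. An untrained GP returns its prior mean without any scatter at all.

We study the motivating problem directly, with sources that are GP regressors trained on hidden data. The benchmark is an oracle that is handed every training example and makes the Bayes-optimal recommendation. Our starting point reverses the usual reading of irregularity. A Matérn regressor can reproduce the fine-scale roughness of the objective only where it has enough data. Local roughness therefore certifies high fidelity, and finite differences can measure it.

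We make three contributions, all for a Matérn objective of known smoothness on the torus and under Assumptions 4.1 and 4.2.

1. We give a test that certifies, from its predictions alone, that a source is accurate on a given cube. It needs no lower bound on the separation of the training inputs.
2. We give an algorithm that, for fixed $J$, comes within a polylogarithmic factor of the oracle, up to an additive $\epsilon$, using polylogarithmically many queries. This holds for every hidden design and every pattern of label noise.
3. We characterize the regret of the oracle, up to logarithmic factors, by an explicit integral of the local resolution of the pooled data.

## 2 BACKGROUND

### 2.1 SINGLE FIDELITY BAYESIAN OPTIMIZATION

The domain is $\mathbb T=\mathbb R^d/\mathbb Z^d$. We write $|x-x'|$ for the sup-norm distance and $B(x,r)$ for the closed ball. The Matérn kernel of smoothness $\nu>0$ is $k(x-x')$, where

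$$k(x)=\sum_{n\in\mathbb Z^d}\lambda_ne^{2\pi i n\cdot x},\qquad \lambda_n=\sigma^2(\kappa^2+\|n\|_2^2)^{-m},\qquad m=\nu+d/2. \tag{1}$$

Its reproducing kernel Hilbert space $H$ is the Sobolev space of order $m$. The objective $f\sim GP(0,k)$ has maximum $f^*=f(x^*)$. A recommendation $\hat x$ has regret $\mathcal R(\hat x)=\mathbb E[f^*-f(\hat x)]$.

### 2.2 MULTI-FIDELITY BAYESIAN OPTIMIZATION WITH PRE-TRAINED SOURCES

There is a finite pool of examples

$$y_i=f(z_i)+\tau_i\xi_i,\qquad \tau_i\ge0,$$

with independent standard normal $\xi_i$. Source $j\in\{1,\dots,J\}$ is trained on a subset $S_j$. The subsets may overlap or be empty, and together they make up the pool. A query $(x,j)$ returns the posterior mean

$$f^j(x)=\big(k_j(x-z_i)\big)_{i\in S_j}^{\top}(\mathbf K_j+\Sigma_j)^{-1}(y_i)_{i\in S_j}. \tag{2}$$

Here $k_j$ is the source's own kernel, $\mathbf K_j$ is its Gram matrix, and $\Sigma_j=\mathrm{diag}(\tau_{ij}^2)$ holds its assumed noise variances. Duplicates of an exact label are dropped. The learner sees only the answers to its queries.

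The *pooled oracle* knows $k$ and all triples $(z_i,\tau_i,y_i)$. Let $\mathcal R_{\rm pool}$ be the smallest regret it can achieve. No method that uses only the sources can do better.

Define the precision in a set $E$ by $\Lambda(E)=\sum_{z_i\in E}\tau_i^{-2}\in[0,\infty]$, and define $\Lambda_j$ likewise from $S_j$. The *resolution* of the pool is

$$\rho(x)=\inf\{r\in(0,1]:\Lambda(B(x,r))\ge r^{-2\nu}\},\qquad \inf\emptyset=1. \tag{3}$$

It is 1-Lipschitz. With exact labels it is the distance to the nearest training input.

### 2.3 RELATED WORK

Standard MFBO methods rely on known error bounds or a specified joint model of the sources [Kandasamy et al., 2016, Poloczek et al., 2017]. Mikkola et al. [2023] guard against unreliable sources by falling back on the ground truth. Sutter et al. [2026] exhibit irreducible regret in a coregionalization model when the highest fidelity is left out of the loop. Fan et al. [2024] and Bhat et al. [2026] learn unknown source quality when the errors are independent noise.

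Methods for combining pre-trained experts use more than their predictions. They use the designs [Rullière et al., 2018], labelled data [Bourdais and Owhadi, 2024], or each expert's access to its own data [Mendler-Dünner et al., 2021]. Bachoc et al. [2017] show that common rules weighting experts by their variances can be inconsistent. One could instead extract the models or their training data [Tramèr et al., 2016, Barzilai et al., 2025], at a query cost that grows with the size of the training set. We know of no earlier regret guarantee against the pooled oracle from predictions alone.

Several of our tools are adapted from earlier work. The search follows optimistic branch and bound [Munos, 2011, de Freitas et al., 2012], and Grill et al. [2018] proved a polylogarithmic bound for directly observed Brownian motion. Finite differences are a standard detector of singularities [Archibald et al., 2005], and localized combinations of kernel translates appear in Hangelbroek et al. [2010]. Lemma B.2 is a sampling inequality in the style of Narcowich et al. [2005]. Lemmas B.4 and B.5 are continuous relatives of the winner-gap argument of Beier and Vöcking [2006].

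## 3 METHOD

The method has one parameter $L\ge\log(8J)$. Constants written $c,C,c_1,C_1,\dots$ are positive and depend only on $d$, $\nu$ and the bound $K$ of Section 4. Put $q=\lfloor\nu\rfloor$ and $\gamma=\min(\nu,1)$.

Let $r_0$ be the largest dyadic number not exceeding $\min(1/8,e^{-L/\nu})$. A *cube* is a half-open dyadic cube with side $r\in[r_0,1/4]$, unless another side is specified. Fix points in the open unit cube that are unisolvent for polynomials of degree at most $q$. Their scaled copies in a cube $Q$ are its *nodes*.

### 3.1 SURROGATE MODELING

Given $Q$, the routine MODEL returns either nothing or a polynomial $P_Q$ of degree at most $q$. It uses the second difference

$$\Delta_sg(x)=2g(x)-g(x+se_1)-g(x-se_1).$$

Evaluating $\Delta_s^pf^j(x)$ takes $2p+1$ queries.

#### 3.1.1 General Labels

Set

$$p=q+1,\qquad M=\lceil C_1J^pL\rceil,\qquad b=c_1J^{-q},\qquad \theta=(JL)^{-C_2}.$$

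Split $Q$ into $M^d$ equal subcubes $Q_a$ with centers $x_a$. With $R=r/(4M)$ and $s=\theta R$, compute for each source

$$T_a=r^\nu s^{-2\nu}\Delta_s^pf^j(x_a). \tag{4}$$

Source $j$ *passes* if $|T_a|>b$ for at least $M^d/(6J)$ indices $a$. If some source passes, MODEL returns the polynomial interpolating that source at the nodes.

#### 3.1.2 Exact Labels

When all $\tau_i=0$, individual training inputs can be located. Put $p'=\lceil C_3L\rceil$ and $\theta_1=(p')^{-C_5}$. A *probe* of source $j$ at $x$ with radius $R$ *fires* if

$$|4^{-p'}\Delta_s^{p'}f^j(x)|>2^{-p'/2},\qquad s=R/(C_4p').$$

Start from a node $x_0$ and put $R_i=2^{-i}c_3r$. For each radius $R$, fix a grid on $\mathbb T$ with mesh between $\theta_1R/2$ and $\theta_1R$. Step $i$ probes, with radius $R_{i+1}$, the points of the corresponding grid in $B(x_i,2R_i)$. It then moves to a point $x_{i+1}$ that fires. The walk fails if no point fires, and succeeds once $R_{i+1}\le r^{2\nu/\gamma}$.

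MODEL tries every source from every node. If each node has a successful walk, it interpolates the values of the successful sources at the endpoints. Different nodes may use different sources.

### 3.2 SEARCH BY CERTIFIED LOWER BOUNDS

View $f$ as a periodic function on $\mathbb R^d$. For a cube with center $c_Q$, let $w_Q(x)=(r^2+\|x-c_Q\|_2^2)^{1/2}$. We call $P_Q$ *$A$-accurate* if, on all of $\mathbb R^d$,

$$|f-P_Q|\le Aw_Q^\nu\qquad\text{and, when }\nu>2,\qquad\|\nabla f-\nabla P_Q\|_2\le Aw_Q^{\nu-1}. \tag{5}$$

The search refines cubes level by level. It keeps only cubes that receive a model, and among them the $W$ with the largest $\sup_QP_Q$. It finally maximizes

$$\mathrm{LCB}_Q(x)=P_Q(x)-2Aw_Q(x)^\nu \tag{6}$$

over all modeled cubes and all $x\in\mathbb R^d$. Maximizing over the whole space avoids boundary maximizers, which is what gives the faster rate for $\nu>2$. The pseudo-code is in Appendix A.

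## 4 THEORETICAL RESULTS

**Assumption 4.1.** *The objective is drawn from $GP(0,k)$ on $\mathbb T$, with $k$ as in (1) and $\sigma,\kappa\in[1/K,K]$. The learner knows $d$, $\nu$ and $K$.*

**Assumption 4.2.** *Queries return (2) exactly. Each $k_j$ has the form (1), with the same $\nu$ and with parameters in $[1/K,K]$. The assumed noise levels satisfy $\tau_i/K\le\tau_{ij}\le K\tau_i$. The inputs, noise levels, subsets and hyper-parameters are deterministic and otherwise arbitrary.*

Both assumptions are in force throughout. We first show that local fidelity can be read from the predictions.

**Proposition 4.3.** *With probability at least $1-Ce^{-2L}$, the following hold for all cubes $Q$ at once, where $r$ is the side of $Q$.*

- *Every polynomial returned by MODEL is $A$-accurate.*
- *A polynomial is returned whenever $\rho<\vartheta r$ throughout $Q$.*

*For general labels, $A=CJ^{2q}L^{3/2}$, $\vartheta=(JL)^{-C}$, and a call takes at most $(JL)^C$ queries. For exact labels, $A=CL^{3/2}$, $\vartheta=c$, and a call takes at most $JL^C$ queries.*

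Next we identify the benchmark. Define

$$\beta=\max(\nu,\,2\nu-2),\qquad I=\int_{\mathbb T}\rho(x)^\beta\,dx.$$

**Theorem 4.4.** *For every pool and every $\epsilon\in(0,1)$,*

$$\log^{-C}(8/\epsilon)\,I-\epsilon\ \le\ \mathcal R_{\rm pool}\ \le\ \log^{C}(8/\epsilon)\,I+\epsilon .$$

Our main result says that this benchmark can be approached without seeing any training example.

**Theorem 4.5.** *Let $\epsilon\in(0,1)$ and $\mathcal L=\log(8J/\epsilon)$. Run Algorithm 1 with $L$ a sufficiently large constant multiple of $\mathcal L$. For every pool and every assignment of examples to sources:*

1. *With the routine of Section 3.1.1, it makes at most $(J\mathcal L)^C$ queries and*
$$\mathcal R(\hat x)\le (J\mathcal L)^C\,\mathcal R_{\rm pool}+\epsilon .$$
2. *If all labels are exact, then with the routine of Section 3.1.2 it makes at most $J\mathcal L^C$ queries and*
$$\mathcal R(\hat x)\le \mathcal L^C\,\mathcal R_{\rm pool}+\epsilon .$$

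**Corollary 4.6.** *If the pool is known to contain at most $n\ge1$ examples, Theorem 4.5 holds with $\mathcal L=\log(8Jn)$ and without the additive term.*

All proofs are in Appendix B.

## 5 EXAMPLES

We illustrate the theorems with two designs.

**Complementary regions.** Take a regular grid of $n$ inputs with unit label noise. Give source 1 the inputs with first coordinate below $1/2$, and source 2 the rest. Each training set leaves a hole of constant size. By Theorem 4.4, any method confined to one of the two sources has regret at least $c$. For the pool, $\rho\asymp n^{-1/(2\nu+d)}$. Algorithm 1 therefore attains regret $n^{-\beta/(2\nu+d)}\,\mathrm{polylog}(n)$ with $\mathrm{polylog}(n)$ queries, without being told how the domain was divided.

**Interleaved data.** Deal a grid of $n$ exactly labelled inputs into $J$ shifted subgrids. No source is better than another in any large region, and each alone has regret at least $(n/J)^{-\beta/d}/\mathrm{polylog}(n)$. Algorithm 1 attains $n^{-\beta/d}\,\mathrm{polylog}(n)$ with $J\,\mathrm{polylog}(n)$ queries.

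## 6 CONCLUSION

For Matérn regressors of a Matérn objective, hidden input-dependent fidelity can be learned from a few predictions. For a fixed number of sources, doing so recovers the optimization value of the pooled training data up to logarithmic factors.

The guarantees concern query counts and Bayesian regret on the torus. The exponents depend on $d$ and $\nu$ and have not been optimized. We do not know whether the polynomial factor in $J$ is necessary for noisy labels. Our analysis does not cover noisy answers to queries, training inputs or hyper-parameters chosen from the labels, squared exponential kernels, or neural surrogates.

## References

R. J. Adler and J. E. Taylor. *Random Fields and Geometry*. Springer, 2007.

R. Archibald, A. Gelb, and J. Yoon. Polynomial fitting for edge detection in irregularly sampled signals and images. *SIAM J. Numer. Anal.*, 2005.

F. Bachoc, N. Durrande, D. Rullière, and C. Chevalier. Properties and comparison of some Kriging sub-model aggregation methods. arXiv:1707.05708, 2017.

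D. Barzilai et al. Querying kernel methods suffices for reconstructing their training data. Preprint, 2025.

R. Beier and B. Vöcking. Typical properties of winners and losers in discrete optimization. *SIAM J. Comput.*, 2006.

A. Bhat, H. Luo, and A. Saha. One good source is all you need: Near-optimal regret for bandits under heterogeneous noise. arXiv:2602.14474, 2026.

T. Bourdais and H. Owhadi. Minimal variance model aggregation. arXiv:2409.17267, 2024.

Yu. A. Brudnyi and M. I. Ganzburg. On an extremal problem for polynomials in $n$ variables. *Math. USSR Izvestija*, 1973.

N. de Freitas, A. Smola, and M. Zoghi. Exponential regret bounds for Gaussian process bandits with deterministic observations. *ICML*, 2012.

M. Fan, B.-J. Yoon, E. Dougherty, N. Urban, F. Alexander, R. Arróyave, and X. Qian. Multi-fidelity Bayesian optimization with multiple information sources of input-dependent fidelity. *UAI*, 2024.

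J.-B. Grill, M. Valko, and R. Munos. Optimistic optimization of a Brownian. *NeurIPS*, 2018.

T. Hangelbroek, F. J. Narcowich, and J. D. Ward. Kernel approximation on manifolds I: Bounding the Lebesgue constant. *SIAM J. Math. Anal.*, 2010.

K. Kandasamy, G. Dasarathy, J. Oliva, J. Schneider, and B. Póczos. Gaussian process bandit optimisation with multi-fidelity evaluations. *NeurIPS*, 2016.

C. Mendler-Dünner, W. Guo, S. Bates, and M. I. Jordan. Test-time collective prediction. *NeurIPS*, 2021.

P. Mikkola, J. Martinelli, L. Filstroff, and S. Kaski. Multi-fidelity Bayesian optimization with unreliable information sources. *AISTATS*, 2023.

R. Munos. Optimistic optimization of a deterministic function without the knowledge of its smoothness. *NeurIPS*, 2011.

F. J. Narcowich, J. D. Ward, and H. Wendland. Sobolev bounds on functions with scattered zeros, with applications to radial basis function surface fitting. *Math. Comp.*, 2005.

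M. Poloczek, J. Wang, and P. Frazier. Multi-information source optimization. *NeurIPS*, 2017.

D. Rullière, N. Durrande, F. Bachoc, and C. Chevalier. Nested Kriging predictions for datasets with a large number of observations. *Stat. Comput.*, 2018.

G. Sutter, H. Wang, L. Ricardez-Sandoval, P. Poupart, and A. Kristiadi. Out-of-the-loop multi-fidelity Bayesian optimization. arXiv:2608.04113, 2026.

F. Tramèr, F. Zhang, A. Juels, M. Reiter, and T. Ristenpart. Stealing machine learning models via prediction APIs. *USENIX Security*, 2016.

# Appendix

## A ALGORITHM

**Algorithm 1.** Take $A$ from Proposition 4.3 and put $W=\lceil CL(A\sqrt L)^{d/\nu}\rceil$.

1. Let the candidates be all cubes of side $1/4$.
2. For $r=1/4,1/8,\dots,r_0$:
   - Call MODEL on each candidate, and store every returned polynomial.
   - Among the candidates that received a polynomial, keep the $W$ with the largest $\sup_QP_Q$, or all of them if there are fewer.
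   - Let their dyadic children be the next candidates.
3. Return, modulo 1, a maximizer of (6) over the stored cubes and $x\in\mathbb R^d$. If there is none, return $0$.

The algorithm makes at most $CWL$ calls to MODEL.

## B PROOFS

### B.1 CONVENTIONS AND STANDARD FACTS

An event holds *with overwhelming probability* (w.o.p.) if it fails with probability at most $Ce^{-NL}$, where $N$ can be any prescribed constant after adjusting the other constants. Each union bound below involves at most $Ce^{C'L}$ events, with $C'$ independent of $N$. We fix $N$ so large that the total failure probability is at most $Ce^{-2L}$.

**Variances.** Write $\|g\|_{\Lambda_j}^2=\sum_{i\in S_j}g(z_i)^2/\tau_i^2$, with $0/0=0$. Let $\ell$ be a finite combination of point evaluations, and let $u$ be its representer for $k_j$. Then

$$\operatorname{Var}\ell(f^j)\asymp\min_{g\in H}\big\{\|g\|_H^2+\|u-g\|_{\Lambda_j}^2\big\}, \tag{7}$$

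$$\operatorname{Var}\ell(f-f^j)\asymp\sup\big\{\ell(g)^2:\|g\|_H^2+\|g\|_{\Lambda_j}^2\le1\big\}. \tag{8}$$

Under the source's own model and norms these are the usual identities of GP regression. For example, both sides of (7) equal $u^\top(\mathbf K_j+\Sigma_j)^{-1}u$, with $u$ evaluated at the training inputs. The random variables are fixed linear functionals of $f$ and the label noise. Passing to the true model changes each Fourier variance and each noise variance by a bounded factor, so the identities survive up to constants. They also apply to the pooled posterior mean $\mu$, with $\Lambda$ in place of $\Lambda_j$.

If $\Lambda_j(E)>0$, let $\pi_E$ be the normalized restriction of $\Lambda_j$ to $E$. If $\Lambda_j(E)=\infty$, let it be a unit mass at an exactly labelled input. By Cauchy–Schwarz,

$$|\pi_Eg|\le\Lambda_j(E)^{-1/2}\|g\|_{\Lambda_j}\quad\text{whenever }\|g\|_{\Lambda_j}<\infty. \tag{9}$$

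**Bumps.** An *$r$-bump* is a smooth function $\psi$ supported on a set of volume at most $Cr^d$, with $|\partial^\alpha\psi|\le Cr^{-|\alpha|}$ for $|\alpha|\le\lceil m\rceil$. For $r$-bumps with disjoint supports, interpolation between $L^2$ and the Sobolev space of order $\lceil m\rceil$ gives

$$\Big\|\sum t_i\psi_i\Big\|_H\le Cr^{-\nu}\|t\|_2. \tag{10}$$

**The kernel.** From (1), $k(0)-k(z)\le C|z|^\gamma$. Writing $\lambda_n$ as a Gamma integral and applying Poisson summation gives

$$k(z)=C\sum_{l\in\mathbb Z^d}\int_0^\infty t^{\nu-1}e^{-\kappa^2t-\pi^2\|z+l\|_2^2/t}\,dt .$$

Cramér's inequality for Hermite functions gives

$$|\partial^\alpha e^{-\|z\|_2^2/t}|\le C^{|\alpha|+1}\sqrt{|\alpha|!}\,t^{-|\alpha|/2}e^{-\|z\|_2^2/(2t)}.$$

Integrating in $t$ and summing over $l$, we obtain

$$|\partial^\alpha k(z)|\le C^{|\alpha|+1}|\alpha|!\,|z|^{2\nu-|\alpha|}\qquad(|\alpha|>2\nu). \tag{11}$$

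When $|\alpha|=2\nu$ the bound is $C\log(e/|z|)$. The same bounds hold for every $k_j$.

### B.2 THE FIDELITY TEST

**Lemma B.1.** *Either let $p=q+1$ and $\omega=1$, or let $p=\nu=1$ and $\omega=\log(e/s)$. Put $u=\Delta_s^pk_j$, and suppose $4ps\le R\le1/4$.*

*(a) $|u|\le C\omega s^{2\nu}$ everywhere, and $|u(z)|\le C\omega s^{2p}|z|^{2\nu-2p}$ for $|z|\ge2ps$.*

*(b) If $p=q+1$, there is $c_0\le1$ such that $u(z)\ge cs^{2\nu}$ for $|z|\le c_0s$.*

*(c) For every $x$,*
$$\operatorname{sd}\Delta_s^pf^j(x)\le C\omega\Big(s^{2\nu}\Lambda_j(B(x,R))^{1/2}+s^{2p}R^{\nu-2p}\Big).$$

*Proof.* The Fourier coefficients of $u$ are nonnegative and comparable to $\lambda_n\sin^{2p}(\pi sn_1)$. They are at most $C\lambda_n\min(1,|sn|^{2p})$, and summing gives the first bound in (a).

The frequencies with $sn_1\in[1/4,1/2]$ and $|n|\le1/s$ give $u(0)\ge cs^{2\nu}$. For $p=q+1$, the inequality $1-\cos(2\pi n\cdot z)\le C(|n||z|)^\gamma$ gives

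$$u(0)-u(z)\le Cs^{2\nu}(|z|/s)^\gamma. \tag{12}$$

This proves (b).

Up to sign, $\Delta_s^pg(z)$ is $s^{2p}$ times an average of $\partial_1^{2p}g$ over $z+[-ps,ps]e_1$. Hence (11) gives

$$|\partial^\alpha u(z)|\le C\omega s^{2p}|z|^{2\nu-2p-|\alpha|}\qquad(|z|\ge2ps,\ |\alpha|\le\lceil m\rceil),$$

which completes (a).

For (c), translate $x$ to $0$. Choose an $R$-bump $\chi$ equal to 1 on $B(0,R/2)$ and supported in $B(0,R)$, and use $g=(1-\chi)u$ in (7). By (a), $\|u-g\|_{\Lambda_j}\le C\omega s^{2\nu}\Lambda_j(B(0,R))^{1/2}$. Split $g$ smoothly over annuli of radii comparable to $2^iR$. By (10), the $i$th piece has norm at most $C\omega s^{2p}(2^iR)^{\nu-2p}$. These bounds form a geometric series. ∎

**Lemma B.2.** *Split a cube $Q$ of side $r$ into $M^d$ equal subcubes. Let $\mathcal A$ index at least $M^d/F$ of them, and let $\pi_a$ be a probability measure on $Q_a$ for $a\in\mathcal A$. If $M\ge CF^q$, then every $g\in H$ satisfies*

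$$\sup_Q|g|\le CF^q\Big(r^\nu\|g\|_H+\max_{a\in\mathcal A}|\pi_ag|\Big).$$

*Proof.* Let $P$ be the degree-$q$ Taylor polynomial, at $c_Q$, of the part of $g$ with frequencies $|n|\le1/r$. Since $q+1>\nu$, Cauchy–Schwarz on the low and high frequencies gives $\sup_Q|g-P|\le Cr^\nu\|g\|_H$.

For a measurable $E\subset Q$ and a polynomial of degree at most $q$, the inequality of Brudnyi and Ganzburg [1973] states that

$$\sup_Q|P|\le(4d\operatorname{vol}Q/\operatorname{vol}E)^q\sup_E|P|.$$

Take $E=\bigcup_{a\in\mathcal A}Q_a$. By equivalence of norms on polynomials, $P$ oscillates by at most $CM^{-1}\sup_Q|P|$ on each subcube. Therefore

$$\sup_Q|P|\le CF^q\Big(\max_a|\pi_ag|+r^\nu\|g\|_H+M^{-1}\sup_Q|P|\Big).$$

The last term is absorbed into the left side. ∎

Fix $c_3$ so small that the nodes of a cube stay inside it, and stay uniformly unisolvent, when each is moved by at most $4c_3r$.

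**Lemma B.3.** *W.o.p., $\|f\|_\infty\le C\sqrt L$ and the following holds for every cube. A polynomial of degree at most $q$ that is within $Er^\nu$ of $f$ at the nodes, each moved by at most $4c_3r$, is $C(E+L^{3/2})$-accurate.*

*Proof.* Split $f=\sum_{i\ge0}f_i$ into dyadic frequency blocks. By Bernstein's inequality, the supremum of a derivative of $f_i$ is controlled by its values on a grid of $C2^{id}$ points. A Gaussian union bound shows that w.o.p.

$$\|\partial^\alpha f_i\|_\infty\le C\sqrt{L+i}\;2^{i(|\alpha|-\nu)}\qquad(i\ge0,\ |\alpha|\le q+1).$$

In particular $\|f\|_\infty\le C\sqrt L$.

Let $P^0$ be the degree-$q$ Taylor polynomial at $c_Q$ of $\sum_{2^i\le1/r}f_i$. Fix $x$ and put $w=w_Q(x)\ge r$. We bound $|f(x)-P^0(x)|$ in three ranges.

- Blocks with $2^i\le1/w$ have Taylor remainders at most $C\sqrt L\,2^{i(q+1-\nu)}w^{q+1}$. These sum to at most $C\sqrt Lw^\nu$.
- Each of the $O(L)$ blocks with $1/w<2^i\le1/r$ contributes at most $C\sqrt L\,2^{-i\nu}(2^iw)^q\le C\sqrt Lw^\nu$.
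- The remaining blocks contribute at most $C\sqrt Lr^\nu$ in total.

For $\nu>2$, the same computation applies to the gradient, with $\nu-1$ and $q-1$ in place of $\nu$ and $q$. Thus $P^0$ is $CL^{3/2}$-accurate.

If $P$ is as in the statement, unisolvence gives

$$|P-P^0|\le C(E+L^{3/2})r^\nu(w/r)^q\le C(E+L^{3/2})w^\nu,$$

and likewise for the gradient. ∎

**Proof of Proposition 4.3, general labels.** We choose $c_1$ small, then $C_1$ large, and choose $C_2$ last. Since $2p>2\nu$, we can make $\theta^{2p-2\nu}$ smaller than any fixed power of $1/(JL)$.

*A source that passes is accurate.* As $B(x_a,R)\subset Q_a$, Lemma B.1(c) gives

$$\operatorname{sd}T_a\le C\big(r^\nu\Lambda_j(Q_a)^{1/2}+M^\nu\theta^{2p-2\nu}\big).$$

Call $Q_a$ *heavy* for $j$ if $r^{2\nu}\Lambda_j(Q_a)>c_2b^2/L$. For small $c_2$ and $\theta$, w.o.p. every subcube with $|T_a|>b$ is heavy. A source that passes therefore has at least $M^d/(6J)$ heavy subcubes.

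Having this many heavy subcubes is a deterministic property of the pair $(Q,j)$. For every such pair, (8), (9) and Lemma B.2 give

$$\operatorname{sd}\big(f(x)-f^j(x)\big)\le CJ^{2q}\sqrt L\,r^\nu\qquad(x\in Q).$$

By a union bound over these pairs, w.o.p. all their errors at the nodes are at most $CJ^{2q}Lr^\nu$. Lemma B.3 gives $A$-accuracy.

*Dense data make some source pass.* Suppose that $\rho<c_0s$ on $Q$. This holds under the stated condition for any $\vartheta\le c_0\theta/(4M)$. Put $B_a=B(x_a,c_0s)$. For every $a$,

$$\Lambda(B_a)\ge(c_0s)^{-2\nu}\ge Jr^{-2\nu}.$$

Since $\Lambda\le\sum_j\Lambda_j$, some source $j$ has $\Lambda_j(B_a)\ge r^{-2\nu}$ for at least $M^d/J$ indices. Choose from them disjoint sets $\mathcal A_0$ and $\mathcal A_1$, each of size at least $M^d/(3J)$. Write $\pi_a=\pi_{B_a}$.

We claim that

$$\operatorname{Var}\sum_{a\in\mathcal A_1}t_aT_a\ge cJ^{-2q}\|t\|_\infty^2\qquad\text{for all }t. \tag{13}$$

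Normalize so that $\|t\|_\infty=t_{a_*}=1$. The representer of the functional is

$$U=r^\nu s^{-2\nu}\sum_{a\in\mathcal A_1}t_a\,u(\cdot-x_a).$$

Each $B_a$ is at distance at least $R$ from the other centers. With $e=CM^d\theta^{2p-2\nu}$, Lemma B.1(a,b) gives

$$|\pi_aU|\le er^\nu\quad(a\in\mathcal A_0),\qquad\pi_{a_*}U\ge(c-e)r^\nu.$$

Suppose $\|g\|_H^2+\|U-g\|_{\Lambda_j}^2=\eta^2$. By (9), $|\pi_a(U-g)|\le\eta r^\nu$ for $a\in\mathcal A_0\cup\mathcal A_1$. Lemma B.2 applied to $\mathcal A_0$ gives $\sup_Q|g|\le CJ^q(\eta+e)r^\nu$. Comparing with $\pi_{a_*}g$ yields

$$c-e-\eta\le CJ^q(\eta+e).$$

For small $\theta$ this forces $\eta\ge cJ^{-q}$, and (13) follows from (7).

By (13), each $T_a$ with $a\in\mathcal A_1$ has conditional variance at least $cJ^{-2q}$ given the others. For small $c_1$, the conditional probability of $|T_a|\le b$ is then at most $1/16$. Put $n_1=|\mathcal A_1|\ge C_1L/3$. The probability that at least half of these statistics are at most $b$ in absolute value is at most $2^{n_1}16^{-n_1/2}=2^{-n_1}$. So source $j$ passes w.o.p.

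A call uses $O(JM^d)$ queries. ∎

**Proof of Proposition 4.3, exact labels.** All probe radii satisfy $R\ge e^{-C'L}$, with $C'$ independent of $N$. Put $u=4^{-p'}\Delta_s^{p'}k_j$.

*No training input of source $j$ within $R$ of $x$.* For $C_4$ large, (11) and the averaging formula for differences give

$$|\partial^\alpha u(z)|\le C2^{-p'}R^{-|\alpha|}\qquad(|z|\ge R/2,\ |\alpha|\le\lceil m\rceil).$$

Using the translate of $(1-\chi)u$ in (7), the probe statistic has standard deviation at most $C2^{-p'}R^{-\lceil m\rceil}$. For $C_3$ large, the probe is silent w.o.p.

*A training input $z$ within $\theta_1R$ of $x$.* The frequencies with $|sn_1-1/2|\le1/(4\sqrt{p'})$ and $|n|\le1/s$ give $u(0)\ge cs^{2\nu}/\sqrt{p'}$. Since $\sin^{2p'}\le\sin^{2q+2}$, inequality (12) holds with a constant independent of $p'$. For $C_5$ large it follows that $u(z-x)\ge cs^{2\nu}/\sqrt{p'}$.

Every $g$ with finite cost in (7) takes this value at $z$, so $\|g\|_H\ge cs^{2\nu}/\sqrt{p'}$. For $C_3$ large, the standard deviation of the statistic thus exceeds $2^{-p'/2}e^{NL}$. The probe fires w.o.p.

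*The walks.* Take a union bound over all sources, radii and grid points. If $B(x_i,R_i)$ contains a training input of the source, then some probe in step $i$ fires. Any point that fires has a training input within $R_{i+1}$. Hence, if $\rho<c_3r$ on $Q$, every node has a successful walk.

A successful walk moves a total distance of at most $4c_3r$. It ends at a grid point within $r^{2\nu/\gamma}$ of a training input. At every such grid point, (8) and the bound $|g(x)-g(z)|\le C\|g\|_H|x-z|^{\gamma/2}$ give $\operatorname{sd}(f-f^j)\le Cr^\nu$. These points form a deterministic set, so w.o.p. all their errors are at most $C\sqrt Lr^\nu$. Lemma B.3 gives $A$-accuracy.

A walk has $O(L)$ steps of $O(\theta_1^{-d})$ probes each, so a call uses at most $JL^C$ queries. ∎

### B.3 THE SEARCH

**Lemma B.4.** *W.o.p., for each dyadic $r\in[r_0,1/4]$, at most $CL$ cubes of side $r$ satisfy $\sup_Qf\ge f^*-cr^\nu/\sqrt L$.*

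*Proof.* Color the cubes by the parities of their indices, and consider one of the $2^d$ classes. Choose $r$-bumps $\psi_i$ with disjoint supports and $\psi_i=1$ on the closure of $Q_i$. By (10), the kernel $k(x-x')-\varsigma^2\sum_i\psi_i(x)\psi_i(x')$ is positive semidefinite for $\varsigma=cr^\nu$. We may therefore realize

$$f=f_0+\varsigma\sum_i\zeta_i\psi_i,$$

with standard normal $\zeta_i$ independent of each other and of $f_0$. Given $f_0$, the suprema $V_i=\sup_{Q_i}f=v_i+\varsigma\zeta_i$ are independent. W.o.p. all $\zeta_i\le\lambda:=C\sqrt L$.

Let $n_1=\lceil CL\rceil$. If the class has at most $n_1$ cubes, there is nothing to prove. Otherwise, condition also on the indices of the $n_1$ largest $V_i$ and on the value $v$ of the next largest. The corresponding $\zeta_i$ are independent normals, each conditioned to exceed $(v-v_i)/\varsigma$.

The normal hazard rate is at most $\lambda+1$ on $(-\infty,\lambda]$. Put $\eta=\varsigma/(2\lambda+2)$. Each of these indices then satisfies both $\zeta_i\le\lambda$ and $V_i\le v+\eta$ with probability at most $1/2$.

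If $n_1+1$ cubes of the class come within $\eta$ of $f^*$, then all the $n_1$ largest values are at most $v+\eta$. Together with $\max_i\zeta_i\le\lambda$, this has probability at most $2^{-n_1}$. ∎

**Lemma B.5.** *The maximizer $x^*$ is almost surely unique, is uniformly distributed, and is independent of $f(x^*+\cdot)$. For $v>0$, let*

$$\Gamma(v)=\sup\{f^*-f(x):\ f^*-f(x)\le v\,|x-x^*|\}.$$

*Then $\mathbb E\,\Gamma(v)\le Cv^2\log(e+1/v)$.*

*Proof.* We first show that

$$\Pr\{\text{some maximizer }x^*\text{ and some }x\text{ have }|x-x^*|\ge D,\ f^*-f(x)\le\eta\}\le C\eta/D^2. \tag{14}$$

On this event, one of the $2d$ functions $\phi\in\{\cos2\pi x_i,\sin2\pi x_i\}$ has $|\phi(x)-\phi(x^*)|\ge2D$. Write $f=f_0+\zeta\phi$, where the Fourier coefficient $\zeta$ is independent of $f_0$ and has bounded density. The function $V(\zeta)=\max(f_0+\zeta\phi)$ is convex and 1-Lipschitz.

Put $t=\eta/D$. Evaluating one of the two perturbed maxima at $x$ and the other at $x^*$ gives

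$$V(\zeta+t)+V(\zeta-t)-2V(\zeta)\ge2tD-\eta=\eta.$$

The left side is always nonnegative, and its Lebesgue integral over $\zeta$ is at most $2t^2$. Markov's inequality gives (14).

Letting $\eta\to0$ proves uniqueness. Translating $f$ preserves its law, shifts $x^*$, and leaves $f(x^*+\cdot)$ unchanged. Averaging over translations proves uniformity and independence.

Finally, $\Gamma(v)\le v$, which suffices for $v\ge1$. For $v<1$, (14) with $D=\eta/v$ gives $\Pr\{\eta<\Gamma(v)\le2\eta\}\le Cv^2/\eta$. Sum over dyadic $\eta$ between $v^2$ and $v$. ∎

**Proposition B.6.** *With $A$ and $\vartheta$ as in Proposition 4.3, Algorithm 1 satisfies*

$$\mathcal R(\hat x)\le CA^2L\,\big(\vartheta^{-\beta-d}I+e^{-L}\big).$$

*Proof.* Work on the events of Proposition 4.3 and Lemmas B.3 and B.4. Since $\mathbb E\|f\|_\infty^2\le C$, their complement contributes at most $Ce^{-L}$ by Cauchy–Schwarz.

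*The cube containing $x^*$ is kept whenever it is modeled.* Suppose it is modeled at side $r$. By (5), every modeled cube with at least its score has $\sup_Qf\ge f^*-CAr^\nu$. Let $\tilde r\ge r$ be the smallest dyadic number with $c\tilde r^\nu/\sqrt L\ge CAr^\nu$, so that $\tilde r/r\le C(A\sqrt L)^{1/\nu}$.

If $\tilde r\le1/4$, Lemma B.4 places all these cubes inside at most $CL$ cubes of side $\tilde r$. If $\tilde r>1/4$, there are only $r^{-d}\le(4\tilde r/r)^d$ cubes of side $r$ in total. In both cases there are at most $W$ competitors, the cube itself included.

*The depth reached.* Call a cube *covered* if $\rho<\vartheta r$ throughout it. Let $h(x)$ be the side of the largest uncovered cube containing $x$, or $r_0$ if there is none. This function is deterministic.

An uncovered cube contains a point where $\rho\ge\vartheta r$. As $\rho$ is 1-Lipschitz, $\rho\ge\vartheta r/2$ on a part of that cube of volume at least $(\vartheta r/2)^d$. Maximal uncovered cubes are disjoint, so

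$$\int h^\beta\le r_0^\beta+(2/\vartheta)^{\beta+d}I\le e^{-L}+C\vartheta^{-\beta-d}I. \tag{15}$$

Write $h=h(x^*)$. If $h=1/4$, the regret is at most $2\|f\|_\infty\le CAh^\beta$. Otherwise, by induction on the level, the cube $Q^*$ of side $2h$ containing $x^*$ is modeled.

*The recommendation.* For each modeled cube, (5) gives

$$Aw_Q^\nu\le f-\mathrm{LCB}_Q\le3Aw_Q^\nu.$$

So (6) has a maximizer $(Q,\hat x)$. Comparing its value with $\mathrm{LCB}_{Q^*}(x^*)$ yields

$$f^*-f(\hat x)+Aw_Q(\hat x)^\nu\le CAh^\nu. \tag{16}$$

For $\nu\le2$ we have $\beta=\nu$, and the result follows from (15), (16) and the uniformity of $x^*$.

For $\nu>2$, take the lift of $x^*$ nearest to $\hat x$, and put $D=|\hat x-x^*|$. We claim that

$$f^*-f(\hat x)\le CAh^{\nu-1}D.$$

If $D\ge h$, this follows from (16). If $D<h$, then (16) gives $w_Q\le Ch$ on the segment between the two points. By (5), the gradient of $e_Q=f-\mathrm{LCB}_Q$ has norm at most $CAh^{\nu-1}$ there. Since $\mathrm{LCB}_Q(\hat x)\ge\mathrm{LCB}_Q(x^*)$, we have $f^*-f(\hat x)\le e_Q(x^*)-e_Q(\hat x)$, and the claim follows.

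The regret is therefore at most $\Gamma(CAh(x^*)^{\nu-1})$. The function $\Gamma$ depends only on $f(x^*+\cdot)$, which is independent of $x^*$. By Lemma B.5, the expectation is at most $CA^2L\int h^{2\nu-2}$. Apply (15). ∎

### B.4 A LOWER BOUND FOR THE POOLED ORACLE

**Lemma B.7.** *For every $L\ge2$, $\ I\le L^C\mathcal R_{\rm pool}+Ce^{-L}$.*

*Proof.* Let $\hat x$ be any function of the labels. Fix a dyadic $r\in[r_0,1]$, and put

$$G_0=\{\rho\ge r\},\qquad G=\{\rho\ge r/2\}.$$

Every $x\in G$ has $\Lambda(B(x,r/4))\le Cr^{-2\nu}$. We show that the rule pays for recommending a point of $G$, and also pays for avoiding $G$ when $x^*\in G_0$.

*Step 1: recommendations in $G$.* For $t\le r/16$,

$$f^*-f(x)\ge-\tfrac12\Delta_tf(x)+\tfrac12|f(x+te_1)-f(x-te_1)|.$$

For $x\in G$, we bound the posterior standard deviation of $f(x+te_1)-f(x-te_1)$ from below with two test functions in (8).

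- The first is $t^\nu$ times a $t$-bump supported in $B(x,2t)$, equal to 1 at $x+te_1$ and to 0 at $x-te_1$.
- The second is $z\mapsto r^{\nu-1}(z_1-x_1)\chi(z)$, where $\chi$ is an $r$-bump equal to 1 on $B(x,r/8)$ and supported in $B(x,r/4)$.

Both have $\|g\|_H+\|g\|_\Lambda\le C$. A normal variable satisfies $\mathbb E|Z|\ge\sqrt{2/\pi}\operatorname{sd}Z$. Hence, when $\hat x\in G$,

$$\mathbb E[f^*-f(\hat x)\mid y]\ge c\max(t^\nu,\,tr^{\nu-1})-\tfrac12|\Delta_t\mu(\hat x)|. \tag{17}$$

We now bound the last term, for $t\ge e^{-CL}$. If $\nu>1$, then (1) gives

$$\operatorname{sd}\Delta_t\mu(x)\le\operatorname{sd}\Delta_tf(x)\le C\sqrt L\,t^{\min(\nu,2)}.$$

If $\nu\le1$, Lemma B.1(c) with $p=1$ and $R=r/4$ gives, for $x\in G$,

$$\operatorname{sd}\Delta_t\mu(x)\le CLt^{2\nu}r^{-\nu}.$$

The increments of $\Delta_t\mu$ have standard deviation at most $C|x-x'|^{\gamma/2}$, and both variance bounds are at least $e^{-CL}$. Dudley's entropy bound and the Borell–TIS inequality [Adler and Taylor, 2007] therefore show that, w.o.p., $\sup_G|\Delta_t\mu|$ is at most $C\sqrt L$ times the relevant bound on the standard deviation.

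Choose $t$ as in the table, with $C'$ large. The last term of (17) is then at most half the first.

| Range | Bound on $\sup_G\lvert\Delta_t\mu\rvert$ | Choice of $t$ |
|---|---|---|
| $\nu\le1$ | $CL^{3/2}t^{2\nu}r^{-\nu}$ | $r(C'L^{3/2})^{-1/\nu}$ |
| $1<\nu\le2$ | $CLt^\nu$ | $r(C'L)^{-1/(\nu-1)}$ |
| $\nu>2$ | $CLt^2$ | $r^{\nu-1}/(C'L)$ |

In each case the right side of (17) is at least $L^{-C}r^\beta$. Conditional regret is always nonnegative, so

$$\mathcal R(\hat x)\ge L^{-C}r^\beta\big(\Pr\{\hat x\in G\}-Ce^{-L}\big). \tag{18}$$

*Step 2: recommendations outside $G$.* Consider each dyadic cube $Q$ of side $r/16$ that meets $G_0$. Its concentric double $2Q$ lies in $G$ and has $\Lambda(2Q)\le Cr^{-2\nu}$. Let $\psi$ be $r^\nu$ times an $r$-bump that equals 1 on $Q$ and is supported in $2Q$.

Replace $f$ by $f+\lambda\psi$, and shift the label noise so that all labels stay unchanged. This is possible because $2Q$ contains no exact label. The Cameron–Martin norm of the joint shift is

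$$\lambda\big(\|\psi\|_H^2+\|\psi\|_\Lambda^2\big)^{1/2}\le C\lambda.$$

For $\lambda=c/\sqrt L$, its likelihood ratio is at least a constant w.o.p. So the image $E_Q'$ of the event $E_Q=\{x^*\in Q,\ \hat x\notin G\}$ satisfies

$$\Pr(E_Q')\ge c\big(\Pr(E_Q)-Ce^{-NL}\big).$$

The shift does not change $\hat x$ or the function value there, and it raises the maximum by at least $\lambda r^\nu$. On $E_Q'$ the regret is thus at least $\lambda r^\nu$, and the maximizer lies in $2Q$. Almost every outcome belongs to at most $3^d$ of these events. Summing over $Q$ gives

$$\mathcal R(\hat x)\ge cL^{-1/2}r^\nu\big(\Pr\{x^*\in G_0,\ \hat x\notin G\}-Ce^{-L}\big). \tag{19}$$

*Step 3: summing over scales.* By uniformity of $x^*$, the probabilities in (18) and (19) add up to at least $\operatorname{vol}G_0$. Since $r^\nu\ge r^\beta$,

$$r^\beta\operatorname{vol}\{\rho\ge r\}\le L^C\mathcal R(\hat x)+Cr^\beta e^{-L}.$$

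Finally,

$$I\le r_0^\beta+\sum_r(2r)^\beta\operatorname{vol}\{\rho\ge r\},$$

where the sum runs over the $O(L)$ dyadic scales in $[r_0,1]$. Take the infimum over $\hat x$. ∎

### B.5 PROOFS OF THE MAIN RESULTS

**Proof of Theorem 4.4.** Take $L$ to be a large constant multiple of $\log(8/\epsilon)$. Lemma B.7 gives the lower bound. For the upper bound, the oracle can run Algorithm 1 with $\mu$ as its only source. Proposition B.6 with $J=1$ gives $\mathcal R_{\rm pool}\le L^C(I+e^{-L})$. ∎

**Proof of Theorem 4.5.** Combine Propositions 4.3 and B.6 with Lemma B.7. For general labels,

$$\mathcal R(\hat x)\le(JL)^C(\mathcal R_{\rm pool}+e^{-L}).$$

For exact labels, the same bound holds with $L^C$ in place of $(JL)^C$. When $L$ is a large constant multiple of $\mathcal L$, the additive term is at most $\epsilon$. The query bounds follow by multiplying the $CWL$ calls by the cost of a call in Proposition 4.3. ∎

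**Proof of Corollary 4.6.** The resolution is at least the distance to the nearest training input, and equals 1 if the pool is empty. Balls of radius $\frac12(2n)^{-1/d}$ around $n$ inputs cover at most half of $\mathbb T$. Hence $I\ge cn^{-\beta/d}$.

Take $L$ to be a large constant multiple of $\log(8Jn)$, so that $Ce^{-L}\le I/2$. The additive terms in Proposition B.6 and Lemma B.7 are then absorbed into $I$, and the result follows. ∎
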